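# One Outsider in Multi-Agent Competition: Convergence or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Q-learning converges in every weighted zero-sum polymatrix game when all agents use it. We determine what remains of this guarantee when one agent uses another rule. For continuous-time rules with Lipschitz fading memory, there are only two cases. Call a rule *passive* if, on every periodic stream of payoffs, it earns at least as much as its own time-averaged strategy. If the outsider's rule is passive, play converges to a unique equilibrium in every such game and from every initial condition. If it is not, the outsider can make the Q-learners imitate any smooth flow on a trapping region. For any prescribed accuracy, there is a zero-sum game, with sufficiently many Q-learners and suitable learning rates, in which some of them follow a slowed-down pseudo-trajectory of the flow forever, from an open set of initial conditions. The second case contains the logit dynamic and every Boltzmann learner with a finite memory window. The same conclusion holds for the mean dynamics of Watkins' Q-learning, which updates only the action played.

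## 1 Introduction

Zero-sum networks are among the few multi-agent environments in which learning is predictable. Leonardos, Piliouras and Spendlove [18] proved that smooth Q-learning converges to a unique quantal response equilibrium (QRE) [21] in every weighted zero-sum polymatrix game [6]. The number of agents, the payoffs and the positive exploration rates are arbitrary.

The guarantee does assume that everyone learns in the same way, and competing agents are rarely built by the same party. One of them may keep a finite window of past payoffs, update only the actions that it plays, or drift towards a smoothed best response. Such a difference looks harmless. The game is still zero-sum, everybody else still explores, and the equilibrium is often unchanged. At worst, one might expect the cycles familiar from Matching Pennies. This leads to our question:

*Which learning rules can join a zero-sum network of Q-learners without destroying convergence? When convergence is lost, what does the zero-sum structure still rule out?*

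**Model and Results.** We treat a learning rule as a map from payoff histories to mixed strategies, in continuous time. We assume that it is Lipschitz and that the influence of old payoffs is integrable. Its *timing gain* on a periodic payoff stream is its average reward minus the reward of its own average strategy.

Our main result (Theorem 4.1) is a dichotomy. If the timing gain is never negative, play converges in every weighted zero-sum polymatrix game in which the other agents are Q-learners. If it is negative on even one stream, the rule is *universal*: a single agent using it can drive a zero-sum network of Q-learners along any smooth flow on a trapping region. The target may have many limit cycles, it may be the Lorenz system, or it may be Q-learning in a general-sum game with two actions per agent. The imitation is approximate and slow, and the size and parameters of the network depend on the rule, the target and the accuracy. It lasts for all time and holds on open sets of initial conditions. In the same game, play converges globally if the outsider is replaced by a Q-learner.

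Section 5 places several standard rules on either side. The logit dynamic is the most instructive. Substituting it for one Q-learner changes neither the unique QRE nor the linearization there, yet it is universal.

**Other Related Works.** Fox and Shamma [8] brought passivity into population games. Gao and Pavel [10] showed that Q-learning is equilibrium-independent passive in the sense of [13], and deduced convergence in monotone games, also for some higher-order variants. See [15] for weighted monotone games. The convergent half of our theorem is an input-output version of the argument in [10], and it is the expected half.

The closest converse results are the following. Mabrok and Shamma [19] destabilize a rule with a non-passive linearization by a game whose payoffs have their own internal dynamics. Abdelraouf, Gupta and Shamma [1] show that, for payoff-based higher-order replicator dynamics, passivity of the linear filter is necessary for local stability in all contractive matrix games. Khong and van der Schaft [17] prove converse passivity theorems for input-output maps facing arbitrary passive systems. All of these conclude instability. Here the game is static and zero-sum, the opponents are ordinary Q-learners, the failure of passivity may be invisible to linearization, and the conclusion is universality.

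Arbitrary dynamics are known for replicator learning in unrestricted matrix games [2] and for unrestricted recurrent networks [9]. Those constructions prescribe the interactions freely, which the zero-sum constraint forbids. Ours uses the Hamiltonian nature of zero-sum learning [3], the Fourier representation of ridge approximations [4], and the exchange of power between frequencies described by Manley and Rowe [20]. The timing gain is a covariance measure familiar from portfolio evaluation [11].

## 2 Game-Theoretic Preliminaries

A *polymatrix game* has a finite graph $(V,E)$ of agents, a finite action set $S_k$ for each agent, and payoff matrices $A_{kl},A_{lk}$ for each edge $[k,l]$. Let $\Delta_k$ be the simplex on $S_k$. At a mixed profile $x$, agent $k$ has reward vector $r_k(x_{-k})=\sum_{[k,l]\in E}A_{kl}x_l$ and utility $u_k(x)=x_k\cdot r_k(x_{-k})$. We write $|\cdot|$ for the Euclidean norm and $\sigma(s)=1/(1+e^{-s})$.

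**Weighted Zero-Sum Polymatrix Games.** The game is *weighted zero-sum* if $\sum_k w_ku_k\equiv0$ for some weights $w_k>0$. It is *pairwise zero-sum* if $A_{lk}=-A_{kl}^\top$ on every edge, which is a special case. As in [18], any two profiles $x,p$ of a weighted zero-sum game satisfy

$$\sum_k w_k\,(x_k-p_k)\cdot\big(r_k(x_{-k})-r_k(p_{-k})\big)=0.\tag{1}$$

Indeed, the left side is the coefficient of $s^2$ in the zero polynomial $\sum_kw_ku_k(p+s(x-p))$.

## 3 Joint-learning Model: Rules with Fading Memory

A *stream* is a bounded measurable function $r:\mathbb R\to\mathbb R^m$. A *rule* $\Phi$ on $m$ actions assigns to each stream a path $x=\Phi[r]$ of mixed strategies, and it commutes with time shifts. We use a Lipschitz form of fading memory [5].

**Definition 1 (Fading Memory).** A rule has *fading memory* if for every $R$ there is an integrable $\kappa_R\ge0$ on $[0,\infty)$ such that, for all $t$ and all streams bounded by $R$,

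$$|\Phi[r](t)-\Phi[r'](t)|\le\int_0^\infty\kappa_R(s)\,|r(t-s)-r'(t-s)|\,ds.\tag{2}$$

In a game, the *initial condition* of agent $k$ is its stream on $t<0$. For $t\ge0$ its stream is $r_k(x_{-k}(t))$. Contraction on short time intervals gives a unique continuous trajectory.

A constant stream $b$ produces a constant strategy $C_\Phi(b)$. An *equilibrium* is a profile with $p_k=C_{\Phi_k}(r_k(p_{-k}))$ for all $k$. One exists by Brouwer's theorem.

**Q-learning.** A *Q-learner* with learning rate $\alpha>0$ and exploration rate $T>0$ follows

$$\dot Q=\alpha(r-Q),\qquad x=\operatorname{softmax}(Q/T).$$

This rule has fading memory, and its initial condition amounts to $Q(0)$. With two actions, the *logit* $\Lambda=\ln(x_1/x_2)$ obeys

$$\dot\Lambda=\alpha\big((r_1-r_2)/T-\Lambda\big).\tag{3}$$

Multiplying an agent's payoffs and its exploration rate by $\alpha/T$ preserves both the play and the weighted zero-sum property. After this normalization, our Q-learners follow exactly the dynamics of [18]. When all agents are Q-learners, the equilibria are the QRE.

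**Passivity.** A periodic stream produces a periodic response. We use a bar for the mean over one period.

**Definition 2 (Timing Gain).** The *timing gain* of $\Phi$ on a periodic stream $r$, with $x=\Phi[r]$, is

$$G_\Phi(r)=\overline{x\cdot r}-\bar x\cdot\bar r.$$

The rule is *passive* if $G_\Phi(r)\ge0$ for every periodic stream. It is *strictly passive* if for every $R$ there is $c>0$ such that

$$G_\Phi(r)\ge c\,\overline{|x-\bar x|^2}\quad\text{for all periodic streams bounded by }R.\tag{4}$$

The next lemma relates this to the usual notion of passivity. The proofs for this section are in Appendix A.

**Lemma 3.1.** *Let $\Phi$ have fading memory, and fix $R>0$ and $c\ge0$.*

*(a) If (4) holds for trigonometric polynomials bounded by $R$, it holds for all periodic streams bounded by $R$.*

*(b) Suppose that (4) holds. If $r$ is bounded by $R$ and equals a constant $b$ before time $s$, then for all $t>s$,*

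$$\int_s^t(x-C_\Phi(b))\cdot(r-b)\ \ge\ c\int_s^t|x-C_\Phi(b)|^2.$$

A rule that is not passive can be made to mistime its play over and over.

**Definition 3 (Pumpable Rules).** A rule is *pumpable* if there is a periodic trigonometric polynomial $r^*$, with mean $b$, that has the following property. For every $R\ge\sup|r^*|+1$, there are $\delta\in(0,1]$ and a multiple $L_0$ of the period such that

$$\frac1{L_0}\int_s^{s+L_0}x(t)\cdot\big(r^*(t+\theta)-b\big)\,dt\le-\delta\tag{5}$$

for all $s\ge0$ and $\theta\in\mathbb R$, whenever

- the initial condition and the payoffs up to time $s+L_0$ are bounded by $R$, and
- $|r(t)-r^*(t+\theta)|\le\delta$ on $[s,s+L_0]$.

This definition also applies to a rule given by a differential equation, with its initial state as the initial condition.

**Lemma 3.2.** *A rule with fading memory that is not passive is pumpable.*

## 4 Convergence or Universality in Weighted Zero-Sum Polymatrix Games

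A *target* consists of a smooth, compactly supported vector field $F$ on $\mathbb R^d$, with flow $\varphi$, and a nonempty compact set $\mathcal B\subset(0,1)^d$ such that $\varphi_u(\mathcal B)\subset\operatorname{int}\mathcal B$ for all $u>0$. Any smooth flow on a compact trapping region becomes a target after an affine change of coordinates and a cutoff.

**Definition 4 (Universal Rules).** A rule $\Phi$ is *universal* if, for every target, every $\eta\in(0,1)$ and every $R>0$, there are a time unit $\Theta>0$ and a pairwise zero-sum polymatrix game with the following properties.

Agent $0$ uses $\Phi$, and all other agents are two-action Q-learners. Let $y(t)\in(0,1)^d$ list the probabilities with which agents $1,\dots,d$ play their first actions. For each $a\in\mathcal B$, there is a nonempty open set of initial Q-values from which, for every initial condition of agent $0$ bounded by $R$, we have $|y(0)-a|\le\eta$ and

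$$\operatorname{dist}(y(t),\mathcal B)\le\eta,\qquad|y(t+\Theta u)-\varphi_u(y(t))|\le\eta\qquad\text{for all }t\ge0,\ 0\le u\le1/\eta.\tag{6}$$

**Main Result.**

**Theorem 4.1 (Convergence or Universality).** *Let $\Phi$ be a rule with fading memory.*

1. *If $\Phi$ is passive, consider any weighted zero-sum polymatrix game in which one agent uses $\Phi$ and the others are Q-learners. There is a unique equilibrium, and play converges to it from every initial condition.*
2. *If $\Phi$ is not passive, then it is universal.*

Q-learners are strictly passive (Proposition 5.1). Theorem 4.1 therefore follows from Lemma 3.2 and the next two theorems, which are proved in Appendix B.

**Theorem 4.2 (Convergence).** *In a weighted zero-sum polymatrix game, suppose that all agents use passive rules with fading memory, and that every edge has a strictly passive endpoint. Then there is a unique equilibrium, and play converges to it from every initial condition.*

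*Sketch of Proof.* By (1), the left sides in Lemma 3.1(b) cancel across agents, while the right sides measure the distance from equilibrium. The lemma applies only to agents that start at rest. We absorb the resulting error by averaging over the starting time with a slowly decaying weight. ∎

**Theorem 4.3 (Universality).** *Every pumpable rule is universal.*

*Sketch of Proof.* A large group of very slow Q-learners in a zero-sum game behaves like a frictionless mechanical system. Its Hamiltonian can be any sufficiently small smooth perturbation of a positive quadratic. We use this to build $d+1$ oscillators, with phases $\theta_0,\dots,\theta_d$ and energies $I_0,\dots,I_d$.

Oscillator $0$ presents the stream $r^*$ to the outsider. The outsider's negative timing gain then acts as a steady supply of energy to that oscillator.

An ordinary Q-learner shown a sinusoid has a positive timing gain, so it removes energy. If the sinusoid has phase $\theta_j$, the energy comes from oscillator $j$. If it has phase $2\theta_0-\theta_j$, then for each unit removed, oscillator $0$ loses two units and oscillator $j$ *gains* one.

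We let the amplitudes of these sinusoids depend on the energies. Each $I_j$ with $j\ge1$ then has an inflow and an outflow that we can prescribe, and we make their difference proportional to $F_j(I_1,\dots,I_d)$. The outsider supplies all the energy that is dissipated. ∎

**Consequences.** The two cases of Theorem 4.1 exclude each other, as the first part of the next statement shows.

**Corollary 4.4.** *Let $\Phi$ be universal, and fix a bound on its initial condition.*

*(a) For every $N$, there is a zero-sum game of Q-learners and one $\Phi$-agent with $N$ nonempty open sets of initial Q-values from which play never converges. The corresponding trajectories stay in $N$ pairwise disjoint regions.*

*(b) Q-learning in any $d$-agent, two-action normal-form game, zero-sum or not, can be imitated in the sense of (6) on any sufficiently large cube of logits.*

*Proof.* For (a), let $\mathcal B$ consist of $N$ disjoint annuli around attracting cycles, on which $\varphi_1$ has no fixed point. For small $\eta$, (6) confines $y$ to a neighborhood of one annulus. A limit $y^*$ would satisfy $|y^*-\varphi_1(y^*)|\le\eta$, which is impossible there. For (b), equation (3) and the boundedness of payoffs show that every large cube of logits is a trapping region. ∎

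## 5 Examples: Learning Rules in Competitive Games

We now classify some standard rules on $m\ge2$ actions. The proofs are in Appendix C. A *memory* is a probability density $\mu$ on $[0,\infty)$, and we write $(\mu*r)(t)=\int_0^\infty\mu(s)r(t-s)\,ds$.

**Passive Rules.** Recall that a *Bernstein function* has the form $\psi(s)=\psi(0)+as+\int_0^\infty(1-e^{-su})\,\Pi(du)$, where $\psi(0),a\ge0$ and $\Pi$ is a positive measure with $\int\min(1,u)\,\Pi(du)<\infty$.

**Proposition 5.1.** *Let $\phi$ be a convex $C^2$ function whose gradient takes values in the simplex. Let $\mu$ be a memory whose Laplace transform is the reciprocal of a Bernstein function. Then the rule $x=\nabla\phi(\mu*r)$ has fading memory and is strictly passive.*

Q-learning is the case $\mu(s)=\alpha e^{-\alpha s}$ and $\phi(Q)=T\ln\sum_ie^{Q_i/T}$. The hypothesis on $\mu$ holds for every mixture of exponentials, including power-law forgetting [22, Theorem 7.3]. Theorem 4.2 covers any population of such agents.

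**Universal Rules.**

**Proposition 5.2.** *The following rules are pumpable, and hence universal, for all $\alpha,T>0$.*

*(a) Finite memory: $x=\operatorname{softmax}((\mu*r)/T)$, where $\mu$ is any memory with bounded support.*

*(b) Non-gradient exploration: $\dot Q=\alpha(r-Q)$ and $x=C(Q)$, where $C$ is a $C^1$ map into the simplex whose Jacobian is not everywhere symmetric.*

*(c) The logit dynamic: $\dot x=\alpha(\operatorname{softmax}(r/T)-x)$.*

*(d) The mean dynamics of Watkins' Q-learning [23, 16]: $\dot Q_i=\alpha x_i(r_i-Q_i)$, with $x=\operatorname{softmax}(Q/T)$.*

Part (d) separates the smooth dynamics of [18] from the algorithm after which they are named. The only difference is that Watkins' rule updates an action as often as it is played.

**Remark 1 (Local Analysis Cannot Decide).** The logit dynamic has good convergence properties of its own in stable games [14]. It also has the same equilibria as a Q-learner with the same parameters. In strategy coordinates, both rules linearize to $\dot{\delta x}=\alpha(\Sigma\,\delta r-\delta x)$, where $\Sigma=(\operatorname{diag}p-pp^\top)/T$. The Lyapunov identity in [18, Theorem 4.1] shows that the joint linearization is exponentially stable. So in the games that Theorem 4.3 builds for this rule, the QRE is unique and locally stable, and the prescribed dynamics coexist with it.

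## 6 Conclusions

For rules with Lipschitz fading memory, one inequality on periodic payoffs decides whether a newcomer preserves convergence in all weighted zero-sum networks of Q-learners. If the inequality holds, the equilibrium is unique and globally attracting. If it fails, a single newcomer suffices to reproduce approximately any flow on a trapping region, and there is no intermediate case.

Our construction gives no useful bound on the number of agents, and it uses widely separated learning rates. It would be interesting to know how much of the dichotomy survives in small games, with comparable learning rates, or with sampled payoffs.

## A Omitted Proofs and Materials: Section 3

**Proof of Lemma 3.1.** (a) The Fejér means of a periodic stream are trigonometric polynomials with the same bound, and they converge to it in $L^1$ of a period. By (2) and Young's inequality, the responses converge in $L^1$ as well. All these functions are uniformly bounded, so both sides of (4) converge.

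(b) For $P>t-s$, let $r^P$ be the $P$-periodic stream equal to $r$ on $[s,t]$ and to $b$ on $(t,s+P)$. Put $x^P=\Phi[r^P]$ and $p=C_\Phi(b)$. By (2), $x^P\to x$ uniformly on $[s,t]$ as $P\to\infty$. Also by (2), the integral of $|x^P-p|$ over a period is at most $\|\kappa_R\|_1\int_s^t|r-b|$. Hence $\overline{x^P}-p$ and $\overline{r^P}-b$ are $O(1/P)$, and

$$P\,G_\Phi(r^P)=\int_s^t(x^P-p)\cdot(r-b)+O(1/P),$$

$$P\,\overline{|x^P-\overline{x^P}|^2}\ge\int_s^t|x^P-p|^2-O(1/P).$$

Apply (4) and let $P\to\infty$. ∎

**Proof of Lemma 3.2.** By Lemma 3.1(a), some trigonometric polynomial $r^*$ has timing gain $G<0$. Let $b$ be its mean and $x^*=\Phi[r^*]$. The mean of $x^*\cdot(r^*-b)$ is $G$. Under the hypotheses of Definition 3, inequality (2) gives

$$|x(t)-x^*(t+\theta)|\le\delta\|\kappa_R\|_1+2R\int_{t-s}^\infty\kappa_R\qquad(s\le t\le s+L_0).$$

The mean of the right side over the window tends to $0$ as $\delta\to0$ and $L_0\to\infty$, uniformly in $s$ and $\theta$. So the left side of (5) is at most $G/2$ for small $\delta$ and large $L_0$. Finally, take $\delta\le|G|/2$. ∎

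## B Omitted Proofs and Materials: Section 4

### B.1 Proof of Theorem 4.2

Let $R$ bound all initial conditions and all reward vectors of the game. Let $\kappa$ be the sum of the agents' kernels $\kappa_R$. Let $c_k\ge0$ be the constants in (4), so that $c_k>0$ on the set $S$ of strictly passive agents.

Fix an equilibrium $p$. Write $f_k$ for the stream of agent $k$ minus $r_k(p_{-k})$, and put $h_k=x_k-p_k$. These functions are defined and bounded on all of $\mathbb R$.

Fix $s$, and replace the stream of agent $k$ before time $s$ by $r_k(p_{-k})$. By (2), its strategy at time $\tau\ge s$ changes by at most

$$d_{k,s}(\tau)=\int_{\tau-s}^\infty\kappa(u)|f_k(\tau-u)|\,du.$$

Lemma 3.1(b), applied to the modified stream, gives

$$\int_s^t\big(c_k|h_k|^2-h_k\cdot f_k\big)\le\int_s^td_{k,s}\,\big(|f_k|+2c_k|h_k|\big).$$

For $\gamma>0$, define

$$\|f\|_t^2=\int_{-\infty}^te^{-\gamma(t-\tau)}|f(\tau)|^2\,d\tau,\qquad N(f)=\limsup_{t\to\infty}\|f\|_t.$$

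Multiply the last inequality by $\gamma e^{-\gamma(t-s)}$ and integrate over $s<t$. On the right, a pair $(\tau,u)$ contributes for $\tau-u\le s\le\tau$, with total weight $e^{-\gamma(t-\tau)}(1-e^{-\gamma u})$. By Cauchy–Schwarz,

$$\int_{-\infty}^te^{-\gamma(t-\tau)}\big(c_k|h_k|^2-h_k\cdot f_k\big)d\tau\le\big(\|f_k\|_t+2c_k\|h_k\|_t\big)\int_0^\infty\kappa(u)(1-e^{-\gamma u})\|f_k\|_{t-u}\,du.$$

Sum these inequalities with weights $w_k$. By (1), $\sum_kw_kh_k\cdot f_k=0$ for $\tau\ge0$, and the contribution of $\tau<0$ vanishes as $t\to\infty$. Put $h_S=(h_k)_{k\in S}$. The reverse Fatou lemma gives

$$N(h_S)^2\le K\,\vartheta(\gamma)\max_k\big(N(f_k)+N(h_k)\big)^2,\qquad\vartheta(\gamma)=\int_0^\infty\kappa(u)(1-e^{-\gamma u})\,du.\tag{7}$$

Here and below, $K$ denotes constants independent of $\gamma$.

By (2) and Minkowski's inequality, $N(h_k)\le\|\kappa\|_1N(f_k)$. If $k\notin S$, all neighbors of $k$ lie in $S$, so $N(f_k)\le KN(h_S)$. It follows that $N(h_k)\le KN(h_S)$ for every $k$, and then that $N(f_k)\le KN(h_S)$ for every $k$.

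Thus (7) gives $N(h_S)^2\le K\vartheta(\gamma)N(h_S)^2$. Since $\vartheta(\gamma)\to0$ as $\gamma\to0$, we get $N(h_S)=0$ for small $\gamma$, and hence $N(f_k)=0$ for all $k$.

So $\int_{t-u}^t|f_k|^2\to0$ for every fixed $u$. As $f_k$ is bounded and $\kappa$ is integrable, (2) yields $h_k(t)\to0$. The equilibrium $p$ was arbitrary, so it is unique. ∎

### B.2 An Approximation Lemma

**Lemma B.1.** *Let $P\in C_c^\infty(\mathbb R^D)$. For every sufficiently small $s>0$, the gradient of $|v|^2/2+sP(v)$ can be approximated uniformly on any compact set by maps*

$$v\mapsto e^0+\sum_n\omega_n\,\sigma(\ell_n\cdot v+s_n)\,\ell_n,\tag{8}$$

*where the sum is finite, $\omega_n>0$, $s_n\in\mathbb R$ and $e^0,\ell_n\in\mathbb R^D$.*

*Proof.* Write $P(v)=\int\operatorname{Re}(c(k)e^{ik\cdot v})\,dk$ with $c$ a Schwartz function, and put $S=\int|c(k)|\,kk^\top dk$. Then

$$v+s\nabla P(v)=(\mathrm{Id}-sS)v+s\int k\,f_k(k\cdot v)\,dk,\qquad f_k(t)=|c(k)|\,t-\operatorname{Im}(c(k)e^{it}).$$

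Each $f_k$ is nondecreasing. If $s\|S\|\le1$, the first term is a finite sum of terms $k\,(k\cdot v)$. The integral is a limit of Riemann sums, uniformly on compact sets. So it suffices to approximate $k\,f(k\cdot v)$ for $f$ continuous and nondecreasing.

On a compact interval, $f$ is a uniform limit of staircases with small positive steps. It is therefore also a uniform limit of functions $c_0+\sum_ic_i\sigma(A(t-t_i))$ with $c_i>0$ and $A$ large. Taking $\ell=Ak$ and $\omega=c_i/A$ gives the form (8). ∎

### B.3 Proof of Theorem 4.3

Fix a target $(F,\mathcal B)$, an accuracy $\eta$ and a bound $R$. We may enlarge $R$ so that Definition 3 applies, and we take $r^*,b,\delta,L_0$ from that definition. After rescaling time, $r^*$ has period $2\pi$. Put $g^*=b-r^*$, which has mean zero, and $\|g^*\|=\sup|g^*|$.

**Step 1: Loads.** A *load* is a two-action Q-learner with learning and exploration rates equal to $1$. Suppose that its first action pays $-A\cos t$ and its second pays $0$. By (3), its periodic logit $\Lambda$ is a sinusoid of amplitude $A/\sqrt2$. Its timing gain is

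$$\gamma(A)=\overline{\sigma(\Lambda)(\Lambda+\dot\Lambda)}=\overline{(\Lambda/2)\tanh(\Lambda/2)}.$$

Hence $\gamma$ is a smooth diffeomorphism of $(0,\infty)$ onto itself.

**Step 2: The Hamiltonian.** Consider $d+1$ oscillators $z_l=\sqrt{2I_l}\,e^{i\theta_l}\in\mathbb C\cong\mathbb R^2$, for $l=0,\dots,d$. Write $I=(I_0,I')$. Let $\mathcal B'\subset(0,1)^d$ be a compact neighborhood of $\mathcal B$, and let $\mathcal D=[1/2,3]\times\mathcal B'$.

Put $M=1+\sup|F|$ and $c=\delta/(16dM)$. For $j=1,\dots,d$, define the positive functions

$$D_{j-}=cM,\qquad D_{j+}=c\,(M+F_j(I')).$$

They satisfy

$$D_{j+}-D_{j-}=cF_j(I'),\qquad2\sum_jD_{j+}\le\delta/4.\tag{9}$$

Choose also a smooth positive function $D_{\rm br}(I_0)$ that is at most $\delta/4$ for $I_0\le5/4$ and at least $\|g^*\|+\delta$ for $I_0\ge7/4$. For $p\in\{{\rm br},j-,j+\}$, put $A_p=\gamma^{-1}(D_p)$.

We introduce the following *ports*, each with a waveform $g_p(z)$.

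| Port $p$ | Phase $\psi_p$ | Waveform $g_p$ |
|---|---|---|
| action $i$ of agent $0$ | $\theta_0$ | $g_i^*(\psi_p)$ |
| brake ${\rm br}$ | $\theta_0$ | $A_p(I)\cos\psi_p$ |
| $j-$ | $\theta_j$ | $A_p(I)\cos\psi_p$ |
| $j+$ | $2\theta_0-\theta_j$ | $A_p(I)\cos\psi_p$ |
| meter $j$ | none | $\ln(I_j/(1-I_j))$ |

Ports other than meters are *active*. For an active port, $g_p$ has mean zero in $\psi_p$, and $\psi_p=\sum_lk_{pl}\theta_l$ with $\sum_lk_{pl}=1$. Using a cutoff outside a neighborhood of $\{I\in\mathcal D\}$, we regard $g=(g_p)$ as a smooth, compactly supported function of $z$.

Give each port a real coordinate $\xi_p$. With $v=(z,\xi)$, define

$$H(v)=\frac{|z|^2}{2\varepsilon}+\frac\lambda2|\xi|^2+\xi\cdot g(z),\qquad\mathcal K=\{v:I\in\mathcal D,\ |\lambda\xi_p|\le1\text{ for all }p\}.$$

The construction has parameters $\nu,\beta,\lambda,\varepsilon\in(0,1)$ and a multiple $L$ of $L_0$. By choosing them in the order $\nu,L,\beta,\lambda,\varepsilon$, we can make

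$$\chi=\nu+\frac1L+\frac{L\beta}\nu+\frac\lambda{\nu\beta}+\frac{L\varepsilon}{\nu\lambda^2}$$

as small as we like. We assume throughout that $\chi$ is sufficiently small. The constants in $O(\cdot)$ depend only on the data fixed before these five parameters. Put $\alpha=\lambda\varepsilon^2$.

In the coordinates $(z,X)$, where $X=\sqrt{\varepsilon\lambda}\,\xi$, we have

$$\varepsilon H=\tfrac12(|z|^2+|X|^2)+\sqrt{\varepsilon/\lambda}\;X\cdot g(z).$$

On $\mathcal K$, all $|X_p|\le1$. So we may cut off $X\cdot g(z)$ independently of the parameters and apply Lemma B.1. A linear change of coordinates preserves gradients of the form (8). We obtain $e^0,\omega_n,\ell_n,s_n$ such that (8) is within $\varepsilon^2$ of $\nabla H$ on $\mathcal K$.

**Step 3: The Game.** Besides agent $0$, the game has the following two-action Q-learners. Each symbol denotes the probability of the agent's first action.

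- A *core* agent $\pi_n$ for each term in (8).
- A *load* $x_p$ at each of the ports ${\rm br},j-,j+$.
- A *regulator* $q_p$ at each active port.
- A *display* $y_j$ at each meter. These are agents $1,\dots,d$ of Definition 4.

At the port of action $i$, write $x_p=x_{0i}$. Define

$$e=e^0+\sum_n\omega_n\pi_n\ell_n,\qquad u_p=\begin{cases}x_p+1-3q_p,&p\text{ active},\\-\alpha y_j,&p=\text{meter }j.\end{cases}$$

Let $e_p$ be the $\xi_p$-component of $e$. Let $\mathcal J$ be the skew-symmetric map $(z,\xi)\mapsto(\varepsilon iz,0)$, and put $Bu=(0,u)$.

Action $i$ of agent $0$ pays $b_i-e_p$, where $p$ is the port of that action. The second action of each Q-learner listed above pays $0$, and the rest of its data is as follows.

| Agent | Payoff of first action | Learning rate | Exploration rate |
|---|---|---|---|
| core $n$ | $\omega_n[\ell_n\cdot(\mathcal Je+Bu)+\alpha s_n]$ | $\alpha$ | $\alpha\omega_n$ |
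| load $p$ | $-e_p$ | $1$ | $1$ |
| regulator $p$ | $3e_p$ | $\beta$ | $3\nu/8$ |
| display at meter $p$ | $\alpha e_p$ | $1$ | $\alpha$ |

We check that this is a pairwise zero-sum polymatrix game.

- Core agent $n$ receives $\omega_n\omega_{n'}\pi_n\pi_{n'}\,\ell_n\cdot\mathcal J\ell_{n'}$ from core agent $n'$. This is antisymmetric in $(n,n')$ and vanishes for $n=n'$.
- At port $p$, core agent $n$ receives $\omega_n\pi_n(\ell_n)_p$ times the nonconstant part of $u_p$. The agents attached to that port receive the negatives of the corresponding terms.
- Every remaining term in an agent's utility depends only on its own action. We charge these terms to one more Q-learner, whose two actions are identical.

**Step 4: Reduced Equations.** Given $a\in\mathcal B$, let $v(0)$ have $I=(3/2,a)$, $\theta=0$ and $\xi=0$. Along a trajectory of play, define $v(t)$ by

$$\dot v=\mathcal Je+Bu-\alpha v.$$

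By (3), the logit $\Lambda_n$ of core agent $n$ satisfies

$$\frac d{dt}(\Lambda_n-\ell_n\cdot v-s_n)=-\alpha(\Lambda_n-\ell_n\cdot v-s_n).$$

Our open set of initial Q-values is defined by three requirements.

- The initial discrepancies $\Lambda_n-\ell_n\cdot v-s_n$ satisfy $\sum_n\omega_n|\ell_n|\,|\Lambda_n-\ell_n\cdot v-s_n|<\varepsilon^2$.
- The logits of loads and regulators lie in $(-1/2,1/2)$.
- The logit of display $j$ differs from $\ln(a_j/(1-a_j))$ by less than $\chi$.

Let $t^*\le\infty$ be the first time at which $v$ reaches the boundary of $\mathcal K$. On $[0,t^*)$, we have $e=\nabla H(v)+O(\varepsilon^2)$. In the coordinates $(I,\theta,\xi)$, this gives

$$\dot\theta_l=1+O(\varepsilon/\lambda),\qquad\dot I_l=-\varepsilon\,\xi\cdot\partial_{\theta_l}g+O(\varepsilon^2)=O(\varepsilon/\lambda),\tag{10}$$

$$\dot\xi_p=u_p-\alpha\xi_p=u_p+O(\varepsilon^2),\qquad e_p=g_p(z)+\lambda\xi_p+O(\varepsilon^2).\tag{11}$$

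For an active port, let $g_p'$ be the derivative of $g_p$ in $\psi_p$, and let $W_p$ be its mean-zero antiderivative in $\psi_p$. Since $\dot\psi_p=1+O(\varepsilon/\lambda)$,

$$\frac d{dt}g_p=g_p'+O(\varepsilon/\lambda),\qquad\frac d{dt}W_p=g_p+O(\varepsilon/\lambda).\tag{12}$$

All estimates in Steps 5–7 are on $[0,t^*)$.

**Step 5: The Ports Stay Near Their Waveforms.** At meter $j$, we have $\dot\xi_p=-\alpha(y_j+\xi_p)$, so $|\xi_p|\le1$.

At an active port, let $m_p$ be $\nu/8$ times the logit of the regulator. Then $\dot m_p=\beta(e_p-m_p)$ and $|m_p(0)|<\nu/16$. By (11) and (12), the quantity $Y=m_p-\lambda\xi_p-\beta W_p$ satisfies

$$\dot Y=-\beta Y+O(\beta^2+\lambda+\beta\varepsilon/\lambda).$$

Therefore

$$|m_p-\lambda\xi_p|\le\frac\nu{16}+O\Big(\beta+\frac\lambda\beta+\frac\varepsilon\lambda\Big)\le\frac\nu8.$$

If $\lambda\xi_p\ge\nu/4$, then $m_p\ge\nu/8$, so $q_p\ge\sigma(1)$ and $\dot\xi_p\le2-3\sigma(1)<0$. If $\lambda\xi_p\le-\nu/4$, then similarly $\dot\xi_p\ge1-3\sigma(-1)>0$. Since $\xi_p(0)=0$, we conclude that

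$$|\lambda\xi_p|\le\nu/4\quad\text{at every active port}.\tag{13}$$

The equation for $m_p$ also gives $\dot q_p=O(\beta/\nu)$. By (11) and (13), the reward vector of agent $0$ stays within $1$ of $r^*(\theta_0)$, so it is bounded by $R$.

**Step 6: Power Balance.** Define the corrected energies

$$\tilde I_l=I_l+\varepsilon\sum_{p\text{ active}}k_{pl}\,\xi_pg_p=I_l+O(\varepsilon/\lambda).$$

Meters do not depend on $\theta$, and active ports have $\partial_{\theta_l}g_p=k_{pl}g_p'$. When we differentiate $\tilde I_l$ using (10)–(12), the terms $\xi_pg_p'$ cancel, leaving

$$\frac d{dt}\tilde I_l=\varepsilon\sum_{p\text{ active}}k_{pl}\,u_pg_p+O(\varepsilon^2/\lambda^2).\tag{14}$$

Consider a window $[s,s+L]\subset[0,t^*)$, and write $\langle\cdot\rangle$ for the mean over it. For an active port, let

$$g_p^s(t)=g_p\big(I(s),\psi_p(s)+t-s\big)$$

be the frozen waveform. By (10), $g_p=g_p^s+O(L\varepsilon/\lambda)$ on the window. With (11) and (13), this gives $|e_p-g_p^s|\le\nu$. Moreover, $\langle g_p^s\rangle=0$, and $q_p$ varies by $O(L\beta/\nu)$ on the window. Hence

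$$\langle u_pg_p\rangle=\langle x_pg_p^s\rangle+O(\chi).$$

The logit of a load is $O(1)$ at time $s$. On the window, it differs from the periodic response to $-g_p^s$ by $O(e^{-(t-s)}+\nu)$. By Step 1 and the choice of $A_p$,

$$\langle x_pg_p^s\rangle=-D_p(I(s))+O(\chi)\qquad\text{for }p\in\{{\rm br},j-,j+\}.$$

The stream of agent $0$ is within $\sqrt{|S_0|}\,\nu\le\delta$ of $r^*(t+\theta_0(s)-s)$ on the window. Apply (5) on consecutive subwindows of length $L_0$. It shows that the sum $P_s$ of $\langle x_pg_p^s\rangle$ over the ports of agent $0$ satisfies

$$\delta\le P_s\le\|g^*\|.$$

This is the only use of the outsider's rule.

Now integrate (14) over the window and use (9). With all functions on the right evaluated at $I(s)$,

$$\tilde I_0(s+L)-\tilde I_0(s)=\varepsilon L\Big(P_s-D_{\rm br}-2\sum_jD_{j+}+O(\chi)\Big),\tag{15}$$

$$\tilde I'(s+L)-\tilde I'(s)=\varepsilon L\big(c\,F(I'(s))+O(\chi)\big).\tag{16}$$

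**Step 7: Conclusion.** The right side of (15) is positive if $I_0(s)\le5/4$, and negative if $I_0(s)\ge7/4$. Both $\tilde I_0-I_0$ and the variation of $I_0$ over a window are $O(\chi)$. Induction over consecutive windows therefore gives $I_0\in[1,2]$ on $[0,t^*)$.

Put $\Theta=1/(c\varepsilon)$. Since $\tilde I'=I'+O(\chi)$, equation (16) is an Euler scheme for $F$ with step $L/\Theta=O(\chi)$ and error $O(\chi)$ per unit of time. The discrete Gronwall inequality, together with (10) for a final partial window, gives

$$|I'(t+\Theta u)-\varphi_u(I'(t))|=O(\chi)\qquad\text{whenever }0\le u\le1/\eta\text{ and }t+\Theta u<t^*.\tag{17}$$

The compact set $\varphi_1(\mathcal B)$ lies in the interior of $\mathcal B$. So (17) shows inductively that $I'(n\Theta)\in\mathcal B$ whenever $n\Theta<t^*$. It then shows that $I'$ stays within $O(\chi)$ of $\mathcal B$ throughout $[0,t^*)$.

Together with the bounds on $I_0$ and $\xi$, this keeps $v$ in a compact subset of the interior of $\mathcal K$. Hence $t^*=\infty$.

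Finally, the logit of display $j$ obeys $\dot\Lambda=e_p-\Lambda$ at its meter $p$. There, $e_p=g_p+O(\chi)$ and $\frac d{dt}g_p=O(\chi)$. By the choice of its initial value, $\Lambda=g_p+O(\chi)$ for all $t\ge0$. Thus $y=I'+O(\chi)$.

For small $\chi$, this and (17) give $|y(0)-a|\le\eta$ and (6). Neither the game nor the constants depend on $a$ or on the initial condition of agent $0$. ∎

## C Omitted Proofs and Materials: Section 5

**Proof of Proposition 5.1.** Let $K>0$ bound the Hessian of $\phi$ on the ball of radius $R$. Then (2) holds with $\kappa_R=K\mu$.

By Lemma 3.1(a), we may assume that $r$ is a trigonometric polynomial. Put $Q=\mu*r$. The Bernstein function in the hypothesis has $\psi(0)=1$, so comparing harmonics gives

$$r(t)=Q(t)+a\dot Q(t)+\int_0^\infty\big(Q(t)-Q(t-u)\big)\,\Pi(du).$$

Take the inner product with $x=\nabla\phi(Q)$ and average over a period. The second term contributes zero. The third is nonnegative by the convexity argument of [24], since

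$$\nabla\phi(Q(t))\cdot(Q(t)-Q(t-u))\ge\phi(Q(t))-\phi(Q(t-u)),$$

and the right side has mean zero. As $\bar r=\bar Q$, we obtain $G_\Phi(r)\ge\overline{x\cdot Q}-\bar x\cdot\bar Q$.

For any two times, $x-x'=S(Q-Q')$, where $S$ is an average of Hessians and $0\preceq S\preceq K\,\mathrm{Id}$. Hence $(x-x')\cdot(Q-Q')\ge|x-x'|^2/K$. Averaging over both times gives (4) with $c=1/K$. ∎

**Proof of Proposition 5.2.** The rules in (a)–(c) have fading memory. By Lemma 3.2, it suffices to show that they are not passive.

(a) The link between resolvents and positivity used here comes from [7]. Let $\rho$ be the locally integrable solution of $\rho+\mu*\rho=\mu$ on $[0,\infty)$ [12, Chapter 2]. It is not zero.

Suppose that $\rho\ge0$. Then $\mu*\rho$ has positive mass beyond the right endpoint of the support of $\mu$, which contradicts $\mu*\rho\le\mu$. So $\rho$ is negative on a set of positive measure.

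Consequently, if $h$ is the indicator of a sufficiently short interval $[0,h_0]$, the continuous function $Q=\rho*h$ takes a negative value. Choose $t$ and $\zeta>0$ such that $Q<-\zeta$ on some subinterval of $[0,t]$. Put $f=h-Q$ on $[0,t]$ and $f=0$ elsewhere. Then $Q=\mu*f$ on $[0,t]$.

Let the first action pay $T(\ln(m-1)+A\zeta+Af)$, and let the others pay $0$. Then $x_1=\sigma(A\zeta+AQ)$ on $[0,t]$. If the rule were passive, Lemma 3.1(b) would give

$$\int_0^t\big(\sigma(A\zeta+AQ)-\sigma(A\zeta)\big)f\ge0\qquad\text{for all }A>0.$$

As $A\to\infty$, the left side tends to

$$-\int_{\{Q<-\zeta\}}f-\frac12\int_{\{Q=-\zeta\}}f.$$

This is negative, because $f\ge\zeta$ on both sets and the first has positive measure.

(b) Every smooth $P$-periodic path $Q$ is produced by the stream $r=Q+\dot Q/\alpha$. The timing gain is

$$\overline{C(Q)\cdot Q}-\overline{C(Q)}\cdot\bar Q+\frac1{\alpha P}\oint C\cdot dQ.$$

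The form $C\cdot dQ$ is not closed, so its integral around some oriented smooth loop is negative. Traversing that loop faster leaves the first two terms unchanged and sends the last to $-\infty$.

(c) Let $f$ be a $2\pi$-periodic scalar stream with $f>0$ on $(0,\pi)$ and $f(t+\pi)=-f(t)$. Let the first action pay $Af$, and let the others pay $0$.

As $A\to\infty$, $x_1$ converges to the periodic solution of $\dot X=\alpha(\mathbf 1_{\{f>0\}}-X)$. This solution does not depend on the choice of $f$. It increases on $(0,\pi)$ and satisfies $X(t+\pi)=1-X(t)$, so $X(0)<1/2$. The timing gain divided by $A$ tends to

$$\frac1{2\pi}\int_0^\pi(2X-1)f.$$

This is negative when the mass of $f$ on $(0,\pi)$ is concentrated near $0$.

(d) We verify Definition 3 directly. Choose $b$ with unequal entries, and put

$$p=\operatorname{softmax}(b/T),\qquad\Sigma=\frac{\operatorname{diag}p-pp^\top}T,\qquad Z=\operatorname{diag}\Big(\frac{\alpha p_j}{\alpha p_j+i}\Big).$$

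The kernel of $\Sigma$ is spanned by $\mathbf 1$, and $Z\mathbf 1$ is not a multiple of $\mathbf 1$. So $w=\Sigma Z\mathbf 1\ne0$. For small $s>0$, the vector $\rho=\mathbf 1-sw$ satisfies

$$\operatorname{Re}(\bar\rho^\top\Sigma Z\rho)=-s|w|^2+O(s^2)<0.$$

Fix such a $\rho$, and let $r^*(t)=b+a\operatorname{Re}(\rho e^{it})$ with $a>0$ small.

Suppose that the hypotheses of Definition 3 hold on a window, with $\delta\le a^2$. All Q-values stay in $[-R,R]$, so each update rate $\alpha x_j$ is at least a positive constant depending on $R$. After a transient whose length depends only on $R$ and $a$, we therefore have $Q-b=O(a)$. This constant, and those below, are independent of $R$. From then on,

$$\dot Q_j=\alpha p_j\big(r_j^*(t+\theta)-Q_j\big)+O(a^2),\qquad x=p+\Sigma(Q-b)+O(a^2).$$

After a further transient of length depending only on $a$, it follows that $Q-b=a\operatorname{Re}(Z\rho e^{i(t+\theta)})+O(a^2)$. On each later period within the window, the mean of $x\cdot(r^*(t+\theta)-b)$ equals

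$$\frac{a^2}2\operatorname{Re}(\bar\rho^\top\Sigma Z\rho)+O(a^3).$$

Fix $a$, independently of $R$, so small that this is bounded above by a negative constant. Taking $L_0$ much longer than the transients, and $\delta$ small, gives (5). ∎
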